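# Transforming Linear Specifications in Petri Nets With Uncontrollable Transitions: An Exact Criterion for Ordinary Nets and Size Bounds

Claude

*Autonomous unpublished manuscript*

*Abstract*—Constraint transformation replaces a specification of legal markings by a description of the markings that stay legal under uncontrollable firings. This work determines the logic expressions of linear constraints, with weights of any sign, that can be so transformed in every ordinary Petri net. First, a geometric condition called ladder-boundedness is shown to be necessary and sufficient. Under it, transformation via one transition at a time terminates in any order. Without it, some ordinary net has a non-semilinear admissible-marking set. Second, the condition is proved undecidable, although it holds for every AND-OR combination of two-sided constraints. Third, for these combinations each step is given in closed form, and the final result needs at most $(6sK)^{2^r}$ distinct constraints. Here $r$ is the rank of the uncontrollable incidence matrix, $s$ counts places and weight vectors, and $K$ bounds the numerical data. Finally, for nets with arc weights, the exponent $2^r$ is shown to be optimal up to a constant factor.

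## Glossary of Symbols

| | |
|---|---|
| $T_u$ | the uncontrollable transitions |
| $\Delta_\sigma$, $h_\sigma$ | the effect of a sequence $\sigma$ and the least marking that enables it |
| $\mathbf 1_p$ | the unit vector of place $p$ |
| $\Psi$, $S$ | a specification and the places over which it is written |
| $\Phi$ | the weight vectors of $\Psi$ together with all $\mathbf 1_p$ |
| $\mathcal L$, $\mathcal A$ | the legal-marking set and the admissible-marking set |
| $Q_t$ | the transforming marking set of $Q$ via $t$ |
| $\mathcal L_\alpha$ | the result of transforming $\mathcal L$ via the transitions of $\alpha$ in turn |

## I. INTRODUCTION

A supervisor of a discrete event system has to keep the plant away from forbidden states. In a Petri net model, the legal markings are usually specified by linear constraints [2]. If some transitions cannot be disabled, the supervisor must confine the plant to the admissible markings, from which these transitions cannot produce a forbidden marking. The task of constraint transformation is to describe this smaller set by linear constraints again.

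Moody and Antsaklis [3] give an efficient transformation that may lose admissible markings. Exact transformations have been developed for nets of restricted structure, for example in [4], [5].

Wang, You, Zhou and Seatzu [1] consider arbitrary ordinary nets. Their main result, Corollary 3, transforms a disjunction of constraints with nonnegative weights exactly via one uncontrollable transition. Its output may contain conjunctions, so it cannot always be applied again. They leave open the follow-up transformation and the treatment of more general logic expressions.

Part of the answer is available in verification. For the specifications of [1], the legal-marking set is downward closed, and the backward coverability algorithm [6] computes the admissible-marking set. We claim no novelty for that fact. Rackoff's bound on covering sequences [7] was improved by Künnemann *et al.* [8] to $n^{2^{O(d)}}$, for $d$ places and unary size $n$. Schmitz and Schütze [9] obtain the same bound for the breadth-first backward algorithm. Czerwiński *et al.* [10] replace $d$ by the geometric dimension in the bound on covering sequences. Backward computation also terminates on the closed sets of a Noetherian space when the transitions are continuous [11].

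These are sufficient conditions, and they do not identify the specifications that can be transformed. A classification of target sets is given by Shakiba *et al.* [12], but it concerns the complexity of reachability with one counter.

The contributions of this paper are as follows.

1) A logic expression with arbitrary integer weights can be transformed in every ordinary net if and only if it is ladder-bounded. In that case the iteration of [1] terminates in every order (Theorem 1).

2) This property is $\Pi^0_1$-complete (Theorem 2). For a disjunction that forbids some marking, it holds exactly when no weight is negative (Corollary 1).

3) Two-sided expressions, which include the specifications of [1], are closed under transformation via a transition, by an explicit formula. This supplies the follow-up transformation (Theorem 3).

4) For two-sided expressions, every intermediate result and the number of iterations have doubly exponential bounds that do not depend on the order of transitions (Theorem 4).

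5) A doubly exponential number of constraints can be necessary in every logic expression for the result, even in ordinary nets. With arc weights, the exponent in our bound on this number is optimal up to a constant factor (Theorem 5).

Section II fixes notation. Section III proves the criterion, and Section IV gives the explicit transformation and its cost. Section V contains two examples, and Section VI concludes.

## II. PRELIMINARIES

A *Petri net* has finite sets $P$ of places and $T$ of transitions, and vectors $\mathrm{Pre}(t),\mathrm{Post}(t)\in\mathbb N^P$ of arc weights. It is *ordinary* if all arc weights are 0 or 1. A marking $m\in\mathbb N^P$ enables $t$ if $m\ge\mathrm{Pre}(t)$, and firing $t$ adds $\Delta_t=\mathrm{Post}(t)-\mathrm{Pre}(t)$. All firing sequences below use only the uncontrollable transitions $T_u\subseteq T$.

The effect of a sequence $\sigma$ is denoted by $\Delta_\sigma$. The sequence is enabled at $m$ exactly when $m\ge h_\sigma$, where
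$$h_\varepsilon=0,\qquad h_{t\sigma}=\max(\mathrm{Pre}(t),\,h_\sigma-\Delta_t),\tag{1}$$
with the maximum taken place by place.

A *linear constraint* is an inequality $\omega\cdot m\le k$ with integer $\omega$ and $k$. A *logic expression* is a Boolean combination of linear constraints. A *specification* is a logic expression $\Psi$ over a finite set $S$ of places, and a *net for $\Psi$* is any net with $P\supseteq S$. Markings that satisfy $\Psi$ are *legal*, and the others are *forbidden*. We write $\mathcal L$ for the legal markings, in $\mathbb N^S$ or in $\mathbb N^P$. The set $\Phi\subseteq\mathbb Z^P$ consists of the weight vectors of $\Psi$ and the unit vectors $\mathbf 1_p$.

A sequence $\sigma$, possibly empty, is *violating at $m$* if $m\ge h_\sigma$ and $m+\Delta_\sigma\notin\mathcal L$. The *admissible-marking set* $\mathcal A$ consists of the markings at which no sequence is violating.

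A set is *semilinear* if it is definable in Presburger arithmetic, the first-order theory of the integers with addition and order. This theory is decidable and does not define multiplication.

## III. FROM A LEGAL-MARKING SET TO ITS ADMISSIBLE-MARKING SET

### A. Minimal Violating Sequences

*Definition 1* [1]: The *transforming marking set* of $Q\subseteq\mathbb N^P$ via $t\in T_u$ is
$$Q_t=\{m\mid m+\lambda\Delta_t\in Q\text{ for all }\lambda\ge0\text{ with }m\ge h_{t^\lambda}\}.$$
For $\alpha=t_1\cdots t_n$, put $\mathcal L_\alpha=(\cdots(\mathcal L_{t_1})\cdots)_{t_n}$.

**Algorithm 1** [1]: Iterated transformation

1) $Q:=\mathcal L$.
2) While some $t\in T_u$ has $Q_t\ne Q$, choose such a $t$ and set $Q:=Q_t$.
3) Output $Q$.

*Definition 2:* A *subsequence* is obtained by deleting any letters, not necessarily consecutive. A violating sequence at $m$ is *minimal* if no proper subsequence is violating at $m$.

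*Lemma 1:*

(a) Every $\mathcal L_\alpha$ is semilinear. If Algorithm 1 terminates, it outputs $\mathcal A$.

(b) Suppose all minimal violating sequences have length at most $\ell$. Let $D$ be the set of pairs $(h_\sigma,\Delta_\sigma)$ with $|\sigma|\le\ell$. Then each $\mathcal L_\alpha$ is described, for some $D_\alpha\subseteq D$, by
$$\bigwedge_{(h,\delta)\in D_\alpha}\Big[\Psi(m+\delta)\ \vee\bigvee_{p:\,h(p)>0}0\le m(p)\le h(p)-1\Big].\tag{2}$$
Using all of $D$ in (2) describes $\mathcal A$. Every execution of Algorithm 1 ends within $|D|$ iterations. If the transitions are tried cyclically, $\ell$ rounds suffice.

*Proof:* Let $\alpha=t_1\cdots t_n$ and $W_\alpha=t_n^*\cdots t_1^*$. By induction on $n$, $\mathcal L_\alpha$ consists of the markings with no violating sequence in $W_\alpha$. Hence it is Presburger-definable and contains $\mathcal A$. At termination, $Q\subseteq\mathcal L$ is closed under uncontrollable firings, so $Q\subseteq\mathcal A$. This proves (a).

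The language $W_\alpha$ is closed under subsequences. If it contains a violating sequence at $m$, it therefore contains one of length at most $\ell$. Let $D_\alpha$ collect the pairs of its words of length at most $\ell$. This gives (2), and the same argument applies to $T_u^*$ and $D$.

We have $D_\alpha\subseteq D_{\alpha t}$, and the inclusion is strict whenever $\mathcal L_{\alpha t}\ne\mathcal L_\alpha$. This bounds the number of iterations. After $\ell$ cyclic rounds, $W_\alpha$ contains every word of length at most $\ell$. ∎

### B. Ladders

A *unit step* is a vector with entries in $\{-1,0,1\}$. Each firing in an ordinary net changes the marking by a unit step.

*Definition 3:* A *pattern* consists of a unit step $e\in\mathbb Z^S$ and points $z_0=0,z_1,\dots,z_n=v$ of $\mathbb Z^S$ whose consecutive differences are unit steps. A marking $m\in\mathbb N^S$ is the foot of a *ladder of height $H$* with this pattern if

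- (L1) $m+z_i+jv\in\mathcal L$ for $0\le i\le n$ and $0\le j\le H$;
- (L2) $m+e+jv\in\mathcal L$ for $1\le j\le H$;
- (L3) $m+e\in\mathbb N^S\setminus\mathcal L$.

The specification is *ladder-bounded* if no pattern has ladders of every height.

Thus a ladder is a periodic legal path with a side step that is forbidden at the foot and legal at each later period. A net can use it to detect that a counter has reached zero.

*Lemma 2:* If $\Psi$ is ladder-bounded, then in each ordinary net for $\Psi$ the minimal violating sequences have bounded length.

*Proof:* Suppose there are minimal violating sequences $\sigma^\nu$, $\nu\in\mathbb N$, whose lengths tend to infinity. Let $f^\nu$ be the forbidden marking at which $\sigma^\nu$ ends. By a diagonal selection we may assume that:

- for each $i$, the last $i$ letters of $\sigma^\nu$ form a fixed word $\tau_i$ for all large $\nu$;
- for each $\varphi\in\Phi$, the value $\varphi\cdot f^\nu$ is constant, tends to $+\infty$, or tends to $-\infty$.

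Call a place $p$ *scarce* if $f^\nu(p)$ is constant. On all other places, $f^\nu(p)\to+\infty$.

For fixed $z\in\mathbb Z^P$, each constraint of $\Psi$ has an eventually constant truth value at $f^\nu+z$. Call $z$ *good* if $f^\nu+z$ is eventually a legal marking, and *bad* if it is eventually a forbidden marking. Put $w_i=-\Delta_{\tau_i}$, so that $f^\nu+w_i$ is the marking $i$ firings before the end. Then $w_0$ is bad, and minimality makes $w_i$ good for $i\ge1$.

Choose an infinite index set $J$ along which each $\varphi\cdot w_i$, $\varphi\in\Phi$, is constant or strictly monotone. For scarce $p$, the numbers $w_i(p)$ are bounded below, so they are nondecreasing along $J$. Fix $a<b$ in $J$ and put $v=w_b-w_a$. Since $v\ge0$ on scarce places, every $w_i+jv$ with $j\ge0$ is either good or bad.

*Claim:* For $0\le i\le b$, the point $w_i+jv$ is good for all large $j$.

Take $c>b$ in $J$ and put $v'=w_c-w_b$. The word $\tau_b$ is enabled at $f^\nu+w_b$, and $v'\ge0$ on scarce places. Hence $\tau_b$ is enabled at $f^\nu+w_c$ for large $\nu$. Follow $\sigma^\nu$ up to $f^\nu+w_c$ and then fire $\tau_b$. This word and its prefixes are proper subsequences of $\sigma^\nu$, so none of them is violating. Therefore $w_i+v'$ is good for $0\le i\le b$.

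If $\varphi\cdot v=0$, then $\varphi\cdot v'=0$. Otherwise $\varphi\cdot v'$ tends to infinity with the sign of $\varphi\cdot v$ as $c$ grows in $J$. For large $c$ and $j$, the points $w_i+v'$ and $w_i+jv$ therefore give every constraint the same eventual truth value. This proves the claim.

Let $j_0\ge0$ be the largest $j$ for which some $w_i+jv$ with $i\le b$ is bad, and let $i_0$ be the largest such $i$ for $j_0$. We have $i_0<b$, since $w_b+j_0v=w_a+(j_0+1)v$ is good. Consider the path
$$w_{i_0+1}+j_0v,\ \dots,\ w_b+j_0v=w_a+(j_0+1)v,\ \dots,\ w_{i_0+1}+(j_0+1)v.$$
Its index first runs from $i_0+1$ to $b$, and then from $a$ to $i_0+1$, upward or downward. Its steps are unit steps because the net is ordinary, and its displacement is $v$. Its points and their translates by $jv$, $j\ge0$, are all good.

The unit step $e=w_{i_0}-w_{i_0+1}$ leads from the first point of the path to the bad point $w_{i_0}+j_0v$. The translates of that point by $jv$, $j\ge1$, are good.

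Restriction to $S$ now gives a pattern that does not depend on $\nu$. Conditions (L1)–(L3) involve finitely many points for each $H$. So, for large $\nu$, the restriction of $f^\nu+w_{i_0+1}+j_0v$ is the foot of a ladder of height $H$. This contradicts ladder-boundedness. ∎

The converse attaches the classical weak multiplier [13] to a ladder.

*Lemma 3:* If $\Psi$ is not ladder-bounded, then $\mathcal A$ is not semilinear in some ordinary net for $\Psi$.

*Proof:* Fix a pattern with ladders of every height. It has $v\ne0$, so $n\ge1$. A transition *applies* a unit step by consuming a token where the step is $-1$ and producing one where it is $1$. Add places $x,y,c,g$, control places $q,q'$, and the following uncontrollable transitions.

- A chain of $n$ transitions takes a control token from $q$ back to $q$ through fresh places. It applies $z_{n-1}-z_n,\dots,z_0-z_1$ in this order. Its first transition also removes a token from $g$ and moves a token from $x$ to $y$.
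- One transition moves the control token from $q$ to $q'$ and removes a token from $c$.
- While $q'$ is marked, one transition moves a token from $y$ to $x$. Another returns the control token to $q$.
- A final transition removes the control token from $q$ and applies $e$.

Let $m$ be the foot of a ladder of height $H$. Mark $S$ by $m+Hv$, put $A,C,H,1$ tokens in $x,c,g,q$, and leave the other places empty.

Whenever the control token is in $q$ or $q'$ and $g$ holds $j$ tokens, the marking of $S$ is $m+jv$. By (L1), the chain passes through legal markings and is never blocked by $S$. By (L2) and (L3), the final transition produces a forbidden marking exactly when $j=0$. Nothing fires after it.

There are at most $C$ visits to $q'$, and they divide a run into at most $C+1$ phases. The chain runs at most $A$ times per phase, and this number can be attained while $g$ has tokens. Thus the starting marking is admissible exactly when $H>A(C+1)$.

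The relation "$m$ is the foot of a ladder of height $H$" is Presburger-definable and has a solution for every $H$. If $\mathcal A$ were semilinear, quantifying over $m$ would define $H>A(C+1)$, and hence multiplication. ∎

*Theorem 1:* The following are equivalent for a specification $\Psi$.

(a) $\Psi$ is ladder-bounded.

(b) In every ordinary net for $\Psi$, every execution of Algorithm 1 terminates, and every set it computes has a logic expression of the form (2).

(c) In every ordinary net for $\Psi$, some execution of Algorithm 1 terminates.

(d) In every ordinary net for $\Psi$, $\mathcal A$ is described by a logic expression.

(e) In every ordinary net for $\Psi$, $\mathcal A$ is semilinear.

*Proof:* Lemmas 1 and 2 give (a)⇒(b). By Lemma 1(a), (b) implies (c) and (d), and each of these implies (e). Lemma 3 gives (e)⇒(a). ∎

### C. Checking the Criterion

*Definition 4:* A *two-sided expression* is built with $\wedge$ and $\vee$ from constraints $l_i\le\omega_i\cdot m\le k_i$, where $l_i\le k_i$ and the weights have any sign. For an integer vector $\delta$, put
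$$\Lambda(\delta)=\sum_{i:\ \omega_i\cdot\delta\ne0}\left(\left\lfloor\frac{k_i-l_i}{|\omega_i\cdot\delta|}\right\rfloor+1\right).$$

A satisfiable constraint $\omega\cdot m\le k$ with $\omega\ge0$ is equivalent to $0\le\omega\cdot m\le k$. The specifications of [1] are therefore two-sided.

*Property 1:* If a two-sided expression holds at $m+\lambda\delta$ for more than $\Lambda(\delta)$ integers $\lambda$, then it holds there for all $\lambda$. In particular, it is ladder-bounded.

*Proof:* At most $\Lambda(\delta)$ values of $\lambda$ satisfy some constraint with $\omega_i\cdot\delta\ne0$. So the expression holds at a point where all these constraints are false. The other constraints do not depend on $\lambda$, and there is no negation. Hence the expression holds for all $\lambda$. By (L2) and (L3), every ladder has height at most $\Lambda(v)$. ∎

*Corollary 1:* A disjunction of constraints $\omega_i\cdot m\le k_i$ that forbids some marking satisfies the conditions of Theorem 1 if and only if all $\omega_i\ge0$.

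*Proof:* Sufficiency follows from Property 1. Suppose $\omega_i(p)<0$ and $f$ is forbidden. Then $f+j\mathbf 1_p$ is legal for large $j$, so we may take $f$ to be the last forbidden marking on this ray. The marking $f+\mathbf 1_p$ is the foot of ladders of every height, with $n=1$, $v=\mathbf 1_p$ and $e=-\mathbf 1_p$. ∎

*Remark:* The specification $m(p_1)\le m(p_2)$ has no restricted place in the sense of [1, Definition 5]. It thus meets the finiteness assumption of [1, Theorem 5] as literally stated. By Corollary 1, Algorithm 1 diverges for it in some ordinary net, so that theorem needs a stronger hypothesis.

*Theorem 2:* Deciding whether a specification satisfies the conditions of Theorem 1 is $\Pi^0_1$-complete, and hence undecidable.

*Proof:* For a fixed pattern, the existence of ladders of every height is a Presburger sentence. Patterns can be enumerated, which gives membership in $\Pi^0_1$.

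For hardness, let $M$ be a deterministic two-counter machine that starts with zero counters and empties them before halting. Non-halting of such machines is $\Pi^0_1$-complete [14]. Add a third counter and an edge from the halting state to the initial state that increments it. Each configuration still has at most one successor.

*Encoding.* Every control edge is an increment, a decrement or a zero test. Subdivide each edge by two new vertices, and attach one more vertex $g^*$ to the initial state. Call the resulting undirected graph $G$. Use one place per vertex, and encode vertex $g$ by putting $\min(2,\mathrm{dist}(g,g'))$ tokens in place $g'$. Two codes differ by a unit step exactly when their vertices are equal or adjacent.

Represent counter $i$ by token numbers $x_i,y_i$ with $x_i=3y_i+o_i(g)$. The offsets $o_i$ are $1,2$, in this order, on the new vertices of an edge that increments counter $i$. They are $2,1$ for a decrement, and 0 in all other cases. On the new vertices of a zero test of counter $i$, also require $y_i=0$. Let $\mathcal L_0$ be the set of all these markings for $g\ne g^*$.

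Let $a_j$ and $b_j$ encode the counter values $(0,0,j)$ at the initial state and at $g^*$, respectively. Put
$$\mathcal L_1=\mathcal L_0\cup\{b_j\mid j\ge0\},\qquad\mathcal L=\mathcal L_1\setminus\{b_0\}.$$
Both $\mathcal L_0$ and $\mathcal L_1$ are disjunctions of systems of equations, so they are two-sided. A logic expression for $\mathcal L$ is computable from $M$.

Join two markings if they differ by a unit step. Two counter representations differ by a unit step exactly when their $x_i$ differ by at most 1. For example, an increment follows the values $3y,3y+1,3y+2,3y+3$. The graph on $\mathcal L_0$ is therefore the undirected configuration graph of the extended machine, with each edge subdivided twice. In $\mathcal L_1$, the only neighbor of $b_j$ is $a_j$.

*If $M$ halts,* then $\mathcal L_0$ contains a path from $a_0$ to $a_1$. The third counter is never tested, so $\mathcal L_0$ is closed under adding $v=a_1-a_0$. With $e=b_0-a_0$, the marking $a_0$ is the foot of ladders of $\mathcal L$ of every height.

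*If $M$ does not halt,* then all descendants of $a_j$ have third counter $j$. By determinism, two connected configurations have a common descendant. Hence the component of $b_0$ in $\mathcal L_1$ contains no other $b_j$.

Consider a ladder of $\mathcal L$. If $m+e\ne b_0$, it is also a ladder of $\mathcal L_1$. If $m+e=b_0$, it lies in the component of $b_0$ and is a ladder of $\mathcal L_0$. In either case, Property 1 bounds its height in terms of its pattern. Thus $\mathcal L$ is ladder-bounded exactly when $M$ does not halt. ∎

## IV. TRANSFORMATION OF TWO-SIDED EXPRESSIONS

Lemma 2 gives no numerical bound. This section provides one for two-sided expressions, and it allows arbitrary arc weights.

### A. Transformation via One Uncontrollable Transition

*Theorem 3:* If $Q$ is described by a two-sided expression $\Psi$, then $Q_t$ is described by the two-sided expression
$$\bigwedge_{\lambda=0}^{\Lambda(\Delta_t)}\Big[\Psi(m+\lambda\Delta_t)\ \vee\bigvee_{p:\,h_{t^\lambda}(p)>0}0\le m(p)\le h_{t^\lambda}(p)-1\Big].\tag{3}$$

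*Proof:* Every $m\in Q_t$ satisfies (3). Conversely, suppose $m$ satisfies (3) and enables $t^\mu$. If $\mu\le\Lambda(\Delta_t)$, then (3) gives $m+\mu\Delta_t\in Q$. Otherwise $\Psi$ holds at $m+\lambda\Delta_t$ for $\lambda=0,\dots,\Lambda(\Delta_t)$, and Property 1 gives the same conclusion. ∎

The output of (3) is a valid input for the next transition. The priority rules of [1] are therefore not needed to keep the transformation applicable.

### B. Cost of the Complete Transformation

Let $\Psi$ be two-sided. Put $d=|P|$ and $s=|\Phi|$. Let $V$ be the real span of $\{\Delta_t\mid t\in T_u\}$, and let $r=\dim V$. Let the integer $K\ge1$ bound all $|l_i|$ and $|k_i|$ and, for $t\in T_u$, all $|\omega_i\cdot\Delta_t|$ and the arc weights of $t$. Define
$$X=6sK,\qquad \ell_j=X^{2^j-1}-1.$$

The next proof follows Rackoff's induction [7]. It uses thin markings as in [8], induction on a rank as in [10], and shortening by subsequences as in [15]. Here these ideas are applied jointly to places and to weight vectors of either sign.

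*Lemma 4:* Every minimal violating sequence has length at most $\ell_r$.

*Proof:* Regard the elements of $\Phi$ as linear forms. The *rank* of $I\subseteq\Phi$ is the dimension spanned by their restrictions to $V$. Let $z\in\mathbb Z^P$ satisfy $z(p)\ge0$ whenever $\mathbf 1_p\in I$. Call $\sigma$ *$I$-violating at $z$* if

- $z(p)\ge h_\sigma(p)$ whenever $\mathbf 1_p\in I$, and
- $\Psi$ is false at $z+\Delta_\sigma$ once all constraints with weight vector outside $I$ are replaced by "false".

Since $\Psi$ has no negation, an $I$-violating sequence is $I'$-violating for every $I'\subseteq I$. We show by induction on the rank $j$ of $I$ that every $I$-violating sequence has an $I$-violating subsequence of length at most $\ell_j$. The case $I=\Phi$ proves the lemma.

If $j=0$, no firing changes a form in $I$, so the empty subsequence works.

Let $j\ge1$. Take an $I$-violating $\sigma$ with no proper $I$-violating subsequence, and let $z_0,\dots,z_n$ be the points it visits. No two of them agree on all forms in $I$, since the part between them could be deleted.

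At a point $z_a$, choose $\varphi_1,\dots,\varphi_j\in I$ successively. The form $\varphi_i$ minimizes $|\varphi\cdot z_a|$ among the forms of $I$ that are independent, on $V$, of those already chosen. Call $z_a$ *thin* if
$$|\varphi_i\cdot z_a|\le K(\ell_{i-1}+1)\quad\text{for all }i.$$
All points lie in $z_0+V$, so the chosen forms and their values determine the values of all forms in $I$. The number of thin points is therefore at most
$$\prod_{i=1}^{j}3sK(\ell_{i-1}+1)=2^{-j}X^{2^j-1}\le\frac{\ell_j+1}{2}.$$
If all points are thin, we are done.

Otherwise let $z_a$ be the first point that is not thin, so that $a\le(\ell_j+1)/2$. Let the inequality fail at index $i$. Let $I'$ consist of the forms of $I$ that are, on $V$, combinations of $\varphi_1,\dots,\varphi_{i-1}$. It has rank $i-1$. By the choice of $\varphi_i$, each $\varphi\in I\setminus I'$ satisfies
$$|\varphi\cdot z_a|>K(\ell_{i-1}+1).$$

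The rest of $\sigma$ is $I'$-violating at $z_a$. By induction it has an $I'$-violating subsequence $\tau$ of length at most $\ell_{i-1}$. Along $\tau$, every form in $I\setminus I'$ keeps absolute value above $K$. The corresponding places therefore block no firing, and the corresponding constraints are false at the end. Thus $\tau$ is $I$-violating at $z_a$.

By the choice of $\sigma$, the word $\tau$ is the whole rest of $\sigma$. Hence $n\le(\ell_j+1)/2+\ell_{j-1}\le\ell_j$. ∎

*Theorem 4:* Let $\Psi$ be two-sided and put $Y=(6sK)^{2^r}$.

(a) Every $\mathcal L_\alpha$, and also $\mathcal A$, has a two-sided expression (2) with at most $Y^{d+r}$ conjuncts and at most $Y$ distinct linear constraints.

(b) Every execution of Algorithm 1 ends within $Y^{d+r}$ iterations. In cyclic order, $Y$ rounds suffice.

(c) The expression for $\mathcal A$ is computable in time polynomial in $Y^{d+r}$ and the input size.

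*Proof:* Apply Lemma 1 with $\ell=\ell_r$. Each inequality in (2) has the form $\pm\varphi\cdot m\le c$ with $\varphi\in\Phi$ and $|c|\le K(\ell+1)$. There are at most $6sK(\ell+1)=Y$ of them.

For $(h,\delta)\in D$, all entries of $h$ and $\delta$ have absolute value at most $K\ell$. Moreover, $\delta\in V$ is determined by $r$ fixed coordinates. Hence $|D|\le Y^{d+r}$, which proves (a) and (b).

For (c), start from $\{(0,0)\}$ and generate $D$ in $\ell$ rounds by (1), removing duplicates. ∎

### C. Lower Bounds

The following bounds apply to every logic expression for $\mathcal A$, whatever its weights and Boolean structure. Part (a) adapts Lipton's repeated squaring [16]. Part (b) uses his result in the following form [16], [17]. For each $n$, there is a marked ordinary net with $O(n)$ places in which some place can be marked, but only by sequences of length at least $2^{2^n}$.

*Theorem 5:* In each case below there are a net and a specification $m(p)\le k$ such that every logic expression for $\mathcal A$ contains at least $2B$ distinct linear constraints, and every execution of Algorithm 1 takes at least $B$ iterations.

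(a) For $r\ge4$ and $K\ge2^r$: the net has $2r-2$ places, fewer than $2^r$ transitions, rank at most $r$ and data bounded by $K$, and $B=K^{2^{r-3}-1}$.

(b) For $n\ge1$: the net is ordinary with $O(n)$ places, $k=0$, and $B\ge2^{2^n}$.

*Proof:* All transitions are uncontrollable. In both cases we construct a net with places $u,w$, and a marking of the other places, with these properties:

- a forbidden marking is reachable exactly when $\lfloor m(u)/2\rfloor+\lfloor m(w)/2\rfloor\ge B$;
- reaching one takes at least $B$ firings, and no transition can fire twice in succession.

These suffice. For $0\le j\le2B$, let $m_j$ have $j$ tokens in $u$ and $2B-j$ in $w$. Then $m_j\in\mathcal A$ exactly when $j$ is odd. The markings $m_j$ lie in order on a line, along which each linear constraint changes its truth value at most once. Membership changes $2B$ times, so $2B$ distinct constraints are needed. Also, $m_0\notin\mathcal L_\alpha$ requires a violating sequence in $W_\alpha$, which forces $|\alpha|\ge B$.

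(a) An *operation* $o$ is a token update or a choice between two updates. We define control graphs $R_i(o)$, each with an entry and an exit, over places $x_i,\bar x_i$.

The graph $R_0(o)$ has two states, with one edge from entry to exit for each alternative of $o$. The graph $R_i(o)$ has a new entry and two parts, $R_{i-1}(o)$ and $R_{i-1}(o_i)$, where $o_i$ moves $K$ tokens from $x_i$ to $\bar x_i$. Edges without effect lead from the new entry to the entries of both parts. An edge from the exit of the first part back to the new entry moves one token from $\bar x_i$ to $x_i$. The exit of the second part is the exit of $R_i(o)$.

Put $B_i=K^{2^i-1}$. Level $i$ is *at rest* if $x_i$ is empty and $\bar x_i$ holds $KB_{i-1}$ tokens. Suppose levels $1,\dots,i$ are at rest and $o$ does not touch them. We claim that every passage through $R_i(o)$ performs $o$ exactly $B_i$ times and leaves these levels at rest. We also claim that a passage exists whenever $o$ can be performed $B_i$ times.

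Both claims are clear for $i=0$. For $i\ge1$, let the first part be traversed $g$ times. The supply in $\bar x_i$ gives $g\le KB_{i-1}$. By induction, the second part removes exactly $KB_{i-1}$ tokens from $x_i$. Hence $g=KB_{i-1}$, level $i$ returns to rest, and $o$ is performed $KB_{i-1}^2=B_i$ times. Choosing this $g$ also gives the required passage.

Take $n=r-3$, and let $o$ remove two tokens from $u$ or two from $w$. The graph $R_n(o)$ has $3\cdot2^n-1\le K$ states and $2^{n+2}-2$ edges, none of them a loop. Number the states $0,\dots,Z$, with exit $Z$.

Represent state $j$ by $(j,Z-j)$ tokens in two places $p,\bar p$. Each edge becomes a transition that also consumes the code of its source and produces the code of its target. The specification is $m(p)\le Z-1$, and we start at the entry with all levels at rest. There are $2n+4$ places. Each pair $x_i,\bar x_i$ and the pair $p,\bar p$ has a constant sum, so the rank is at most $n+3=r$.

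(b) Take Lipton's net with its target place $p$, and let $B$ be the least length of a sequence that marks $p$. Add places $u,w,q_0,\dots,q_3$, with one token in $q_0$, and transitions
$$q_0+u\to q_1,\qquad q_1+u\to q_3,\qquad q_0+w\to q_2,\qquad q_2+w\to q_3.$$
Let every original transition also move the control token from $q_3$ to $q_0$. Each original firing then costs two tokens of $u$ or two of $w$, which gives both required properties. ∎

*Remark:* For the nets in (a), $Y\le K^{3\cdot2^r}$. The least number of distinct constraints that describe $\mathcal A$ is therefore $K^{\Theta(2^r)}$. The same holds for the least number of iterations of Algorithm 1.

## V. EXAMPLES

Write $m_i$ for $m(p_i)$.

**Example 1:** A production line has to stay balanced with at least one of two others:
$$|a|\le1\ \vee\ |b|\le1,\qquad\text{where }a=m_1-m_2,\quad b=m_1-m_3.$$
This specification is two-sided but not downward closed. Let the uncontrollable transitions be $t_1:p_4\to p_1$ and $t_2:p_5+p_6\to p_4$.

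Let $\Theta(n)$ say that adding any number from $0$ to $n$ of tokens to $p_1$ gives a legal marking. This means that the integer intervals $[-1-a,1-a]$ and $[-1-b,1-b]$ cover $[0,n]$, that is,
$$\begin{aligned}\Theta(n):\quad&(|a|\le1\wedge|a+n|\le1)\ \vee\ (|b|\le1\wedge|b+n|\le1)\\ \vee\ &(|a|\le1\wedge|b+n|\le1\wedge|a-b|\le3)\\ \vee\ &(|b|\le1\wedge|a+n|\le1\wedge|a-b|\le3).\end{aligned}$$
Then $\mathcal L_{t_1}$ is described by $\Theta(m_4)$. Its last two terms play the role of the complementary-marking sets of [1]. Transition $t_2$ can add up to $\min(m_5,m_6)$ tokens to $p_4$, so the follow-up transformation gives
$$\mathcal A=\mathcal L_{t_1t_2}:\quad\Theta(m_4+m_5)\ \vee\ \Theta(m_4+m_6).$$

**Example 2:** The criterion separates specifications that look alike.

- The specification $m_1=m_2\wedge m_2\ge1$ is not ladder-bounded. Take the foot $(1,1)$, with $v=(1,1)$ and $e=-v$.
- The specification $m_1=2m_2\wedge m_2\ge1$ is ladder-bounded, since no nonzero unit step joins two legal markings. By Property 1 it has no two-sided expression. Theorem 1 therefore covers more than two-sided expressions.
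- For $m_1=2m_2\wedge m_3\le m_2$, take $e=(0,0,1)$ and $v=-e$. The marking $(2n,n,n)$ is the foot of a ladder of height $n-1$, so the specification is not ladder-bounded. Yet every set of legal markings connected by unit steps is finite. Excluding only infinite ladders would therefore not be enough.

## VI. CONCLUSION

Ladder-boundedness is exactly the condition under which a logic expression of linear constraints can be transformed in every ordinary Petri net. It guarantees termination in any order of transitions, and it is undecidable. For two-sided expressions, the transformation is explicit and has doubly exponential bounds.

Two quantitative questions remain open here. We have no explicit size bound for ladder-bounded specifications that are not two-sided. Also, the lower bound that matches the exponent $2^r$ uses arc weights, so the exact growth rate for ordinary nets is not determined.
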